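# Inferring qualitative relations in generic linear genetic networks from the times of peaks and troughs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The inference methods of Akutsu, Miyano and Kuhara (2000) use only the signs of derivatives, but they still need expression levels. We ask whether the levels can be discarded too, keeping only the times at which each gene turns from rising to falling or back.

**Results:** Consider a linear system on a strongly connected network of $n\ge3$ genes with indegree at most $K$, and one time series in which every gene turns at least $K+1$ times. For almost all parameters and initial values, any $K+1$ exact turning times of each gene determine all activations and inhibitions between distinct genes, among all linear systems of indegree at most $K$. The number $K+1$ does not depend on $n$ and is optimal: $K$ consecutive turning times per gene are fitted by every directed graph whose indegrees all equal $K$. Bounds independent of $n$ also hold for connected networks in which each gene has two other ancestors, if the competing models are nonresonant. In the strongly connected case, given bounds on the parameters, identification tolerates sufficiently small timing errors and extends to S-systems close to a steady state. We give no efficient algorithm and no explicit error tolerance.

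## Introduction

Akutsu *et al.* (2000) introduced qualitative networks, whose edges are labelled only as activation or inhibition. They proved that $O(\log n)$ random sets of initial values identify a simple linear network of indegree one. For general linear systems and S-systems they gave algorithms, QNET-3 and SSYS-1, that turn each observed sign of $dX_i/dt$ into a linear inequality. The coefficients of these inequalities are computed from the levels $X_j(t)$, so the output is qualitative but the input is not.

We study the fully qualitative problem, in which we see only the times of the peaks and troughs in one time series. These times do not change when each gene is measured through its own unknown increasing response curve. How many of them determine the network?

Extrema have been used for inference before. Pigolotti *et al.* (2007) related their order to the structure of a single negative feedback loop. Cummins *et al.* (2018) and Berry *et al.* (2020) used their order to reject candidate networks. These works do not give uniqueness among general networks. Identifiability from one trajectory has been studied for linear systems (Stanhope *et al.*, 2014; Qiu *et al.*, 2021), sparse linear systems (Casolo *et al.*, 2025) and analytic systems (Boullé *et al.*, 2026), in each case from observed values. Logan (1977) determined certain bandpass signals from their zeros, using infinitely many zeros.

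The closest counting result is that $r+1$ generic experiments distinguish a given parameter in an $r$-dimensional analytic family (Sontag, 1996, 2002). Sontag (2026) allows $r$ of them to be prescribed, under a Jacobian condition. Here none is free, because the unknown system chooses all the times. We nevertheless obtain the count $r+1$.

Our problem concerns common zeros of exponential polynomials. Shapiro's conjecture says that coprime exponential sums have finitely many. It follows from Schanuel's conjecture (D'Aquino *et al.*, 2014), and unconditionally the number in a disc is at most polylogarithmic in the radius (Yao, 2026). We need an exact bound, with one function generic and the other arbitrary. We derive it from the theorem of Ax (1971), in the form given by Kirby (2010). No conjecture is assumed.

We first define the model and state the threshold. Then we treat networks that are not strongly connected, timing errors and S-systems. The main proofs are in the Appendix.

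## Identification from turning times

### Model

Let $dX/dt=AX+b$ and put $y=dX/dt$, so that $y(t)=e^{At}y(0)$. For $i\ne j$, the *qualitative network* of $A$ has the edge $v_j\to v_i$ if $a_{ij}>0$ and the edge $v_j\dashv v_i$ if $a_{ij}<0$. Diagonal entries are not counted as edges. A *turning time* of $v_i$ is a time at which $y_i$ changes sign. Its *type* is peak or trough.

Fix a directed graph $G$ without loops. The parameters are the $a_{ij}$ on the edges of $G$, all the $a_{ii}$, and $y(0)$. "Almost all" refers to Lebesgue measure on these parameters.

A *candidate* is a real $n\times n$ matrix $B$ with a real solution $z$ of $z'=Bz$, no component of which is identically zero. Its graph is arbitrary, and $k_i$ denotes the indegree of $v_i$ in that graph.

For a real $c$ and an invertible real diagonal matrix $D$, the candidate

$$B=D(A+cI)D^{-1},\qquad z(t)=e^{ct}Dy(t)\tag{1}$$

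has the same turning times as $y$. The types agree exactly when $D$ has positive diagonal, and then $B$ has the same qualitative network as $A$. Because of $c$, turning times cannot determine the signs of the $a_{ii}$.

### The threshold

**THEOREM 1.** *Let $G$ be strongly connected and $n\ge3$. For almost all parameters the following holds. If a candidate is such that $z_i$ and $y_i$ have at least $k_i+1$ common zeros for every $i$, then it has the form (1).*

Thus, if $G$ has indegree at most $K$, any $K+1$ turning times of each gene, with their types, determine the qualitative network among all candidates of indegree at most $K$. In fact $K$ need not be known: any model that fits more turning times at each gene than it has regulators there is correct.

If all indegrees equal $K$, there are $n(K+1)-1$ parameters modulo (1), and Theorem 1 uses $n(K+1)$ times. With one time fewer per gene, the wiring is completely undetermined.

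**THEOREM 2.** *Let $G$ be strongly connected, $n\ge3$ and $1\le K\le n-1$. For almost all parameters the following holds. Choose $K$ consecutive turning times of each gene, and any loopless directed graph $H$ whose indegrees all equal $K$. Then there is a candidate with graph $H$ and stable matrix $B$ that has exactly these turning times and types.*

Enough turning times exist on a nonempty open set of stable systems, apart from a null set, for every strongly connected qualitative network with a negative cycle. To see this, let the cycle have length $L\ge2$. Give its edges weights $\pm1$, its nodes diagonal entries $-1$, the other nodes diagonal entries $-3$, and the other edges small weights. All nearby matrices have a simple dominant pair of eigenvalues close to $-1+e^{\pm \pi\sqrt{-1}/L}$. By Lemma 2 below, for almost all such parameters every $y_i$ contains this pair, and so turns infinitely often.

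### Networks that are not strongly connected

Strong connectivity cannot simply be dropped from Theorem 1. Suppose that $v_i$ regulates no gene and turns at consecutive times $s<t$. Let $v_j$ be any gene with $y_j(s)y_j(t)<0$. The integral $\int_s^t e^{-au}y_j(u)\,du$ has opposite signs as $a\to\pm\infty$, so it vanishes for some $a$. Then

$$z_i(\tau)=\pm\int_s^\tau e^{a(\tau-u)}y_j(u)\,du$$

fits both turning times, with $v_j$ as the only regulator of $v_i$.

A few more turning times remove this ambiguity. Call $B$ *nonresonant* if its eigenvalues $\mu_1,\dots,\mu_n$, listed with multiplicity, have differences $\mu_k-\mu_n$ $(k<n)$ that are linearly independent over $\mathbb Q$. Almost every matrix on any graph is nonresonant.

**THEOREM 3.** *Let $G$ be connected as an undirected graph, and let every gene have at least two ancestors other than itself. For almost all parameters, every nonresonant candidate such that $z_i$ and $y_i$ have at least $3k_i+2$ common zeros for every $i$ has the form (1). If some gene is an ancestor of all the others, $k_i+2$ common zeros suffice.*

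We do not claim that these two constants are optimal.

## Timing errors and S-systems

Suppose that each turning time of $v_i$ is known only to lie in a short window, and that we observe the sign $\sigma$ of $y_i$ at each end $s$ of the window.

Let $\mathcal B(K,M)$ be the set of candidates of indegree at most $K$ such that all $|b_{ij}|\le M$, every nonzero off-diagonal entry has $|b_{ij}|\ge1/M$, and $1/M\le|z_i(0)|\le M$ for all $i$. The following algorithm, TURN-1, searches this set.

```
for q = 1, 2, 3, ... do
  for all (B, z(0)) in B(K,M) with entries in Z/q do
    for all observations (i, s, σ) do
      compute σ·z_i(s) with error at most 1/q;
    if every computed value exceeds 1/q then
      output the qualitative network of B and halt;
```

**THEOREM 4.** *Let $G$ be strongly connected with $n\ge3$ and indegree at most $K$. For almost all parameters the following holds. Fix $K+1$ turning times of each gene, and an $M$ for which $(A,y(0))$ satisfies the inequalities defining $\mathcal B(K,M)$ strictly. Then there is $\delta>0$ such that, whenever these times lie in open windows of length at most $\delta$, TURN-1 halts and outputs the correct qualitative network.*

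Now consider an S-system

$$\frac{dX_i}{dt}=\alpha_i\prod_jX_j^{g_{ij}}-\beta_i\prod_jX_j^{h_{ij}}$$

with a positive steady state $X^*$. Its Jacobian matrix $A$ at $X^*$ has entries $a_{ij}=J_i(g_{ij}-h_{ij})/X_j^*$, where $J_i>0$ is the common value of the two terms at $X^*$.

**COROLLARY.** *Start the S-system at $X^*+\varepsilon\xi$. Suppose that $A$ and $y(0)=A\xi$ satisfy the hypotheses of Theorem 4 and lie outside its exceptional set. Fix windows as in that theorem, contained in $t>0$. For all sufficiently small $\varepsilon,\Delta>0$, TURN-1 applied to the signs of $X_i(s+\Delta)-X_i(s)$ at the window ends returns the sign of $g_{ij}-h_{ij}$ for all $i\ne j$.*

Indeed, $\varepsilon^{-1}dX/dt$ converges to $y$ uniformly on bounded intervals as $\varepsilon\to0$. So these finitely many signs are eventually the signs of $y_i(s)$. The same argument applies to any continuously differentiable kinetics.

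## Discussion

For generic strongly connected linear systems that oscillate enough, neither expression levels nor multiple initial values are needed to identify the qualitative network. For example, a single feedback loop of three or more genes is determined, among systems of indegree one, by one peak and one trough of each gene.

Three limitations should be noted.

1. The count refers to exact times. The tolerance $\delta$ comes from compactness and may be very small.
2. TURN-1 is an exhaustive search, whereas QNET-3 and SSYS-1 use linear programming. We report no computational experiments.
3. The result for S-systems applies only near a steady state.

Bounding $\delta$ and finding an efficient algorithm are the main open problems.

## Appendix

### Generic parameters

Write td for transcendence degree. Vector space dimensions are over $\mathbb Q$. Let $\operatorname{ecl}(X)$ be the exponential algebraic closure of $X$ in $\mathbb C$. It consists of the coordinates of nonsingular solutions of square systems of exponential polynomial equations over $X$. It is an algebraically closed field, closed under $\exp$, and countable if $X$ is finite. Put $C_0=\operatorname{ecl}(\emptyset)$.

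We use Theorems 1.1 and 1.2 of Kirby (2010).

**(K1)** The operator ecl is a pregeometry. A number lies in $\operatorname{ecl}(X)$ if and only if it is killed by every exponential derivation that kills $X$. An exponential derivation is a derivation of $\mathbb C$ with $\partial e^x=e^x\partial x$.

**(K2)** For a finite tuple $x$, the difference $\operatorname{td}(C_0(x,e^x)/C_0)-\dim((C_0+\mathbb Qx)/C_0)$ is at least the ecl-dimension of $x$.

Call the parameter vector $\theta\in\mathbb R^p$ *generic* if no coordinate lies in the ecl of the others. The set where a given coordinate does so is a countable union of projections of locally closed sets, hence measurable. It has countable sections, so it is null.

From now on $\theta$ is generic and every gene has at least two other ancestors. Let $F$ be the algebraic closure of $C_0(\theta)$. The first lemma follows an argument of Bays *et al.* (2010).

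**LEMMA 1.** *If $V\supseteq C_0$ is a $\mathbb Q$-subspace of $\mathbb C$ with $\dim(V/C_0)$ finite, then $\operatorname{td}(F(V,e^V)/F)\ge\dim(V/C_0)$.*

*Proof.* Put $V'=V+\mathbb Q\theta$. By (K2),

$$\dim(V'/C_0)+p\le\operatorname{td}(C_0(V',e^{V'})/C_0)\le p+\operatorname{td}(F(V,e^V)/F)+\dim(V'/V).\qquad\square$$

**LEMMA 2.** *The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are algebraically independent over $C_0$. We have*

$$y_i(t)=\sum_k r_{ik}w_ke^{\lambda_kt},$$

*where $(r_{ik})$ is an invertible matrix with entries algebraic over $\mathbb Q(A)$, and $0\ne w_k\in F$. The set $\Lambda_i$ of exponents occurring in $y_i$ is the spectrum of the principal submatrix $A_i$ on $v_i$ and its ancestors.*

*Proof.* The coefficients of the characteristic polynomial are algebraically independent polynomials in the parameters, as one sees on diagonal matrices. This gives the first assertion.

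Let the columns of $(r_{ik})$ be eigenvectors, and let $w$ be the coordinates of $y(0)$ in this basis. The entries of $y(0)$ are algebraically independent over $\mathbb Q(A)$, so all $w_k\neq0$. The same holds for the closed subsystem with matrix $A_i$.

It remains to show that no eigenvector of $A_i$ vanishes at $v_i$. This is the nonvanishing of the observability determinant, an integer polynomial in the parameters, so one example suffices. Take distinct diagonal entries, weight 1 on a spanning tree directed towards $v_i$, and weight 0 elsewhere. The eigenvector for $a_{jj}$ is then nonzero along the whole path from $v_j$ to $v_i$. $\square$

In particular $|\Lambda_i|\ge3$, the vectors $y(t)$ span $\mathbb R^n$, and $\Lambda_j\subseteq\Lambda_i$ when $v_j$ is an ancestor of $v_i$. Let $U$ be the $\mathbb Q$-span of the $\lambda_k$. Let $U_i$ be the $\mathbb Q$-span of the differences of elements of $\Lambda_i$, so that $\dim U_i\ge2$.

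### Independence of turning times

**LEMMA 3.** *Let $(i_1,t_1),\dots,(i_N,t_N)$ be distinct pairs with $y_{i_j}(t_j)=0$.*

*(a) Each zero is simple, and no nonempty proper subsum of the nonzero terms of $y_{i_j}(t_j)$ vanishes.*

*(b) If $\omega_j\in U$ and $\sum_j\omega_jt_j\in C_0$, then all $\omega_j=0$.*

*(c) The $t_j$ are algebraically independent over $F$.*

*Proof.* (a) By (K1), exponential derivations can take arbitrary values on $\theta$. So there are such derivations $\partial_k$ with $\partial_kA=0$ and $\partial_kw_l=\delta_{kl}w_l$. They kill $C_0$, the eigenvalues and the $r_{ik}$. Put $p_{jk}=r_{i_jk}w_ke^{\lambda_kt_j}$. Then

$$p_{jk}+\Big(\sum_l\lambda_lp_{jl}\Big)\partial_kt_j=0,\qquad \partial_kp_{jl}=p_{jl}(\delta_{kl}+\lambda_l\partial_kt_j).\tag{2}$$

Hence $y_{i_j}'(t_j)\ne0$, and $\partial_kt_j\ne0$ whenever $p_{jk}\neq0$.

Suppose that a subsum $g$ vanishes at $t_j$, contains the nonzero term $k$ and omits the nonzero term $l$. Applying $\partial_l$ gives $g'(t_j)=0$. Applying $\partial_k$ then gives $p_{jk}=0$, a contradiction.

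(b) Put $\varphi_j(t)=(r_{i_jk}e^{\lambda_kt})_k\in\mathbb C^n$. We first show that the vectors $\varphi_j(t_j)$ are pairwise nonproportional.

Suppose that those with indices $j$ and $l$ are proportional. Put $\eta=t_j-t_l$ and $V=C_0+U_{i_j}\eta$. Then $e^V\subseteq F$, so Lemma 1 gives $\dim(V/C_0)\le1$. Thus $\omega\eta\in C_0$ for some nonzero $\omega\in U_{i_j}$, and so $\eta\in F$. Lemma 1 now gives $V=C_0$. The ratio of two independent elements of $U_{i_j}$ is not in $C_0$, so $\eta=0$. Since $(r_{ik})$ is invertible, $i_j=i_l$. Hence $j=l$.

Now suppose that there is a nontrivial relation, and discard the indices with $\omega_j=0$. Keep $A$ fixed and vary $w$ in $\mathbb C^n$. By (a), each $t_j$ extends to a holomorphic germ $t_j(w)$. The operators $w_k\,\partial/\partial w_k$ satisfy the same equations (2) as the $\partial_k$. Therefore their iterates on $\sum\omega_jt_j(w)$, evaluated at the original point, equal the corresponding iterates of the $\partial_k$ on the number $\sum\omega_jt_j\in C_0$. These are zero, so the germ $\sum\omega_jt_j(w)$ is constant.

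To exclude this we use the classical argument for the converse of Abel's theorem (see Griffiths, 1976). Choose $w',w''\in\mathbb C^n$ and put

$$f_j=w\cdot\varphi_j,\qquad g_j=w'\cdot\varphi_j,\qquad h_j=w''\cdot\varphi_j,\qquad\rho_j=h_j/g_j.$$

For a general choice, all $g_j(t_j)\ne0$ and the values $\rho_j(t_j)$ are distinct. Also $f_1,g_1,h_1$ are independent linear forms in the functions $e^{\lambda_kt}$, because $|\Lambda_{i_1}|\ge3$. Those functions are algebraically independent over $\mathbb C$, so $f_1,g_1,h_1$ are too.

On the plane $w+xw'+uw''$, the germ $t_j(x,u)$ solves $f_j+xg_j+uh_j=0$. Hence $\partial_ut_j=\rho_j(t_j)\partial_xt_j$ and $\partial_xt_j\ne0$. Define

$$S_m=\sum_j\omega_j\,\rho_j(t_j)^m\,\partial_xt_j .$$

Let $\Phi_{jm}$ be a primitive of $\rho_j^m$. The function $\sum_j\omega_j\Phi_{jm}(t_j)$ has $x$-derivative $S_m$ and $u$-derivative $S_{m+1}$. So $\partial_xS_{m+1}=\partial_uS_m$. Since $S_0=0$, we get $\partial_x^mS_m=0$, and every $S_m(x,0)$ is a polynomial in $x$.

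Set $u=0$. The coefficients of $\prod_j(\zeta-\rho_j(t_j))=\zeta^N+\sum_{l<N}\pi_l\zeta^l$ satisfy

$$\sum_{l<N}\pi_lS_{m+l}=-S_{m+N}\qquad(0\le m<N).$$

The determinant of this system is $\prod_j(\omega_j\partial_xt_j)\prod_{j<l}(\rho_j(t_j)-\rho_l(t_l))^2\ne0$. Thus the $\pi_l$ are rational in $x$, and $\rho_1(t_1)$ is algebraic over $\mathbb C(x)$. But $x=-(f_1/g_1)(t_1)$, and $t_1$ is not constant. So $h_1/g_1$ and $f_1/g_1$ are algebraically dependent, a contradiction.

(c) By (b), the space $V=C_0+\sum_jUt_j$ has $\dim(V/C_0)=Nn$. For each $j$, the $n$ numbers $e^{\lambda_kt_j}$ satisfy a nontrivial linear equation over $F$. Lemma 1 therefore gives $Nn\le\operatorname{td}(F(t_1,\dots,t_N)/F)+N(n-1)$. $\square$

In particular, different genes have no common zero.

### Common zeros

An *exponential polynomial* is a finite sum $\sum_l p_l(t)e^{\nu_lt}$ with polynomials $p_l$. Divisibility refers to the ring of these functions. If $\beta_1,\dots,\beta_d$ are independent over $\mathbb Q$, the substitution $Z_k=e^{\beta_kt}$ identifies those with exponents in $\sum\mathbb Z\beta_k$ with $\mathbb C[t,Z_1^{\pm1},\dots,Z_d^{\pm1}]$.

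We use the following standard observation. Consider $\sum_{k=1}^rc_ke^{\nu_kt}$, with $r\ge3$, nonzero constants $c_k$, and independent differences $\nu_k-\nu_r$. Extend these differences to a basis of any finite-dimensional $\mathbb Q$-space containing them. Divide the basis by an integer $q$, chosen so that any prescribed finitely many elements of the space have integer coordinates. After division by $e^{\nu_rt}$, the sum becomes

$$c_r+\sum_{k<r}c_kZ_k^q.\tag{3}$$

This Fermat polynomial is irreducible. So in any factorization of the sum, one factor is a constant times an exponential.

**LEMMA 4.** *Suppose that $y_i$ divides the component $z_i$ of a candidate, and that either $B$ is nonresonant or $|\Lambda_i|=n$. Then $z_i=d_ie^{c_it}y_i$ with $c_i,d_i$ real.*

*Proof.* Write $z_i=y_i\sum_lt^lg_l$, where the $g_l$ have constant coefficients, and take $g_l\neq0$. The exponents of $y_ig_l$ are eigenvalues of $B$. Its Newton polytope contains a translate of that of $y_i$, and so has dimension at least $|\Lambda_i|-1$. If $|\Lambda_i|=n$, this forces $B$ to be nonresonant.

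In either case, then, $z_i$ has constant coefficients and at least three exponents, with independent differences. The observation above gives $z_i=d_ie^{c_it}y_i$. The constants are real because $z_i$ and $y_i$ are real. $\square$

The following bound is the main step.

**PROPOSITION.** *Let $T$ be a finite set, each $t\in T$ being a zero of some $y_{i(t)}$. For each $t$, let $f_t$ be an exponential polynomial that vanishes at $t$ and is not divisible by $y_{i(t)}$. Let $W$ be a finite-dimensional $\mathbb Q$-space containing every $U_{i(t)}$ and the differences of the exponents of each $f_t$. Let $E\subseteq\mathbb C$ be an algebraically closed field containing $F$, $W$ and the coefficients of the $f_t$, with $e=\operatorname{td}(E/F)$ finite.*

*(a) If $G$ is strongly connected and $\dim W\le2(n-1)$, then $|T|\le e$.*

*(b) If $W\supseteq U$ and $\dim(W/U)\le m$, where $m\ge1$, then $|T|\le e+m-1$.*

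*Proof.* For a sequence $t_1,\dots,t_r$ in $T$, put $V_j=C_0+Wt_1+\dots+Wt_j$. Call the sequence *admissible* if $U_{i(t_j)}t_j\not\subseteq V_{j-1}$ for all $j$.

**Step 1. An admissible sequence has length at most $e$.** Put $L_j=E(V_j,e^{V_j})$, so that $L_0=E$. We claim that

$$\operatorname{td}(L_j/L_{j-1})\le\dim(V_j/V_{j-1})-1.\tag{4}$$

Write $t=t_j$ and $i=i(t)$.

Suppose first that $t$ is algebraic over $L_{j-1}$. Fix $\lambda\in\Lambda_i$, and group the terms of $e^{-\lambda t}y_i(t)=0$ by the class of $(\lambda_k-\lambda)t$ modulo $V_{j-1}$. There are at least two classes, by admissibility. Each class has a nonzero sum, by Lemma 3(a). Choose a basis of $V_j$ modulo $V_{j-1}$ in which these classes have integer coordinates. The exponentials of this basis then satisfy a nonzero Laurent polynomial over $L_{j-1}$. This gives (4).

Suppose next that $t$ is transcendental over $L_{j-1}$. Then $Wt\cap V_{j-1}=0$, so $\dim(V_j/V_{j-1})=d$, where $d=\dim W$. Choose a basis $\beta$ of $W$ as in (3). Up to exponential factors, $y_i$ and $f_t$ become Laurent polynomials over $E$. The first is irreducible and does not divide the second. So their common zero set in $\mathbb C\times(\mathbb C^*)^d$ has dimension at most $d-1$. It contains $(t,e^{\beta t})$, which gives (4).

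Summing (4) and applying Lemma 1, we obtain

$$\dim(V_r/C_0)\le\operatorname{td}(L_r/F)\le e+\dim(V_r/C_0)-r.$$

Hence $r\le e$.

**Step 2. Proof of (a).** All the $U_i$ are now the same space $U_0$, with basis $\gamma_k=\lambda_k-\lambda_n$ $(k<n)$. Put $m_0=\dim(W/U_0)\le n-1$. We show that every nonempty $T'\subseteq T$ contains a $t$ with

$$U_0t\not\subseteq C_0+\sum_{s\in T'\setminus\{t\}}Ws.\tag{5}$$

Putting this $t$ last and repeating orders all of $T$ admissibly, so (a) will follow from Step 1.

Let
$$\mathcal R=\Big\{(\omega_s)\in W^{T'}:\sum_s\omega_ss\in C_0\Big\},$$
and let $P_t\subseteq W$ be its projection to the coordinate $t$. Then (5) says that $U_0\not\subseteq P_t$.

We claim that $\dim P_t\le m_0$. Take $\ell$ elements of $\mathcal R$ whose $t$-coordinates are independent. Expand them in a basis $\beta$ of $W$ that begins with $\gamma_1,\dots,\gamma_{n-1}$. The relations take the form

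$$\mathcal L(T')\,\beta\in C_0^{\,\ell},$$

where $\mathcal L$ is an $\ell\times(n-1+m_0)$ matrix of rational linear forms in variables indexed by $T'$.

Setting the variable indexed by $t$ to 1 and the others to 0 gives a matrix of rank $\ell$. So some $\ell\times\ell$ minor is a nonzero polynomial. By Lemma 3(c), $\mathcal L(T')$ has rank $\ell$.

If $\ell>m_0$, some nontrivial combination of its rows over $\mathbb Q(T')$ vanishes in the last $m_0$ columns. It does not vanish in all columns, so it yields a nontrivial linear relation among $1,\gamma_1,\dots,\gamma_{n-1}$ over $C_0(T')$. But the $\gamma_k$ are algebraically independent over $C_0(T')$, by Lemmas 2 and 3(c). This proves the claim.

If (5) failed for every $t\in T'$, the inequalities $\dim P_t\le m_0\le\dim U_0$ would give $P_t=U_0$ for every $t$. Then $\mathcal R$ would be a nonzero subspace of $U_0^{T'}$, contrary to Lemma 3(b).

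**Step 3. Proof of (b).** Put $F'=F(W)$, so that $\operatorname{td}(F'/F)\le m$. Choose a maximal $T_1\subseteq T$ such that $1$ and the elements of $T_1$ are linearly independent over $F'$. Every ordering of $T_1$ is admissible, so $|T_1|\le e$. If $T_1=T$, we are done.

Otherwise pick $t\in T\setminus T_1$. Since $T\subseteq F'(T_1)$, Lemma 3(c) gives

$$|T|\le\operatorname{td}(F'/F)+|T_1|.\tag{6}$$

If appending $t$ to $T_1$ gives an admissible sequence, then $|T_1|\le e-1$, and (6) proves (b).

If not, write $t=s_0+\sum_{u\in T_1}s_uu$, with unique coefficients in $F'$. For each $\omega\in U_{i(t)}$ we have $\omega t\in C_0+\sum_uWu$. By uniqueness, $\omega s_0\in C_0$ and $\omega s_u\in W$ for all $u$. Hence $s_0\in F$, and by Lemma 3(c) some $s_u\notin F$.

Take independent $\omega,\omega'\in U_{i(t)}$. The elements $\omega s_u$ and $\omega's_u$ of $W$ are linearly independent over $\mathbb Q$ modulo $U$, but algebraically dependent over $F$. So $\operatorname{td}(F'/F)\le m-1$, and (6) again proves (b). $\square$

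### Proof of Theorem 1

Let $S$ be the set of $i$ for which $y_i$ divides $z_i$, and let $R$ be its complement. For $i\in S$, Lemma 4 gives $z_i=d_ie^{c_it}y_i$. So $B$ has the eigenvalues $\lambda_k+c_i$, and $c_i$ equals $c=(\operatorname{tr}B-\operatorname{tr}A)/n$.

Replace $(B,z)$ by $(B-cI,e^{-ct}z)$ and rescale the components in $S$. This does not change zeros, indegrees or divisibility. Now $\operatorname{tr}B=\operatorname{tr}A$ and $z_S=y_S$. If $R$ is empty, then $B=A$, because the vectors $y(t)$ span $\mathbb R^n$. This gives (1).

Suppose that $R$ is nonempty, and put $N=\sum_{i\in R}(k_i+1)$. The rows of $B$ indexed by $R$ have $N$ entries that are diagonal or nonzero. Let $E$ be the algebraic closure of the field they generate over $F$. We rescale $z_R$ so that its coefficients lie in $E$ and $\operatorname{td}(E/F)\le N-1$. There are two cases.

*Case (A): $S$ is empty, or some $\lambda_k$ is an eigenvalue of the block $B_{RR}$.* Rescale so that $z_i(0)\in\{0,1\}$ for $i\in R$. Since $z_R'=B_{RR}z_R+B_{RS}y_S$, the Laplace transform of $z_R$ is a rational function over $E$. So the coefficients of $z_R$ lie in $E$. The $N$ entries satisfy a nontrivial polynomial equation over $F$, namely $\operatorname{tr}B=\operatorname{tr}A$ if $S$ is empty and $\det(\lambda_kI-B_{RR})=0$ otherwise.

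*Case (B): $S$ is nonempty, and no $\lambda_k$ is an eigenvalue of $B_{RR}$.* Here $B$ has the simple eigenvalues $\lambda_k$, so $z=\sum_k\zeta_ke^{\lambda_kt}$ with

$$\zeta_{k,R}=(\lambda_kI-B_{RR})^{-1}B_{RS}\,\zeta_{k,S}.$$

The entries of $\zeta_{k,S}$ lie in $F$, so the coefficients of $z_R$ lie in $E$ under any scaling. Also $B_{RS}\ne0$, since $z_R\neq0$. Multiply $z_R$ by a constant that makes one entry of $B_{RS}$ equal to 1.

In both cases $\operatorname{td}(E/F)\le N-1$. Let $W$ be spanned by the differences of the eigenvalues of $A$ and the differences of those of $B$. Then $W\subseteq E$ and $\dim W\le2(n-1)$. Let $T$ consist of $k_i+1$ common zeros for each $i\in R$, and take $f_t=z_{i(t)}$. Part (a) of the Proposition gives $N\le N-1$, a contradiction. $\square$

### Proof of Theorem 2

Let $t_{i1},\dots,t_{iK}$ be the chosen times of $v_i$, and put $p_i(t)=\pm\prod_l(t-t_{il})$. The types alternate, so the sign can be chosen to match all of them.

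Any $K+1$ of the $p_i$ form a basis of the polynomials of degree at most $K$. Indeed, their determinant is a nonzero integer polynomial in the times, and Lemma 3(c) applies. So we can write

$$p_i'=b_{ii}p_i+\sum_jb_{ij}p_j,$$

where $j$ runs over the $K$ regulators of $v_i$ in $H$.

If some such $b_{ij}$ were zero, then $p_i$, $p_i'$ and the polynomials of the other $K-1$ regulators would be dependent. Their determinant is also a nonzero integer polynomial in the times, because $p_i$ and $p_i'$ are independent and monic polynomials of degree $K$ span the whole space. This is impossible by Lemma 3(c), so $B$ has graph exactly $H$.

For large $c$, the candidate $(B-cI,e^{-ct}p)$ is stable and has the required turning times and types. $\square$

### Proof of Theorem 3

Define $S$ and $R$ as before. By Lemma 4 and rescaling, $z_i=e^{c_it}y_i$ for $i\in S$.

Suppose that $i,j\in S$ have a common ancestor, where each gene counts as its own ancestor. Then $\Lambda_i\cap\Lambda_j$ contains two distinct elements $\lambda,\lambda'$. By nonresonance, $\lambda-\lambda'$ is a difference of eigenvalues of $B$ in only one way. Hence $c_i=c_j$. If $R$ is empty, connectedness makes all the $c_i$ equal, and (1) follows as in Theorem 1.

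Suppose that $R$ is nonempty, and rescale so that $z_i(0)\in\{0,1\}$ for $i\in R$. Let $\Gamma$ be the set of the $c_j$ for which $j\in S$ regulates a gene of $R$ in $B$. Then $|\Gamma|\le\sum_{i\in R}k_i$.

Let $E$ be the algebraic closure of the field generated over $F$ by $\Gamma$ and the rows of $B$ indexed by $R$. Let $W$ be spanned by $U$, $\Gamma$ and the eigenvalues of $B_{RR}$. Taking Laplace transforms shows that $z_R$ has exponents in $W$ and coefficients in $E$. Moreover,

$$\operatorname{td}(E/F)\le\sum_{i\in R}(k_i+1)+|\Gamma|,\qquad \dim(W/U)\le|R|+|\Gamma|.$$

By part (b) of the Proposition, the genes in $R$ have in total at most

$$\sum_{i\in R}(k_i+2)+2|\Gamma|-1<\sum_{i\in R}(3k_i+2)$$

common zeros. This contradicts the hypothesis.

If one gene is an ancestor of all the others, the $c_j$ with $j\in S$ are all equal. We shift $B$ to make them zero and omit $\Gamma$. The bound becomes $\sum_{i\in R}(k_i+2)-1$, which is again a contradiction. $\square$

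### Proof of Theorem 4

The zeros of $y_i$ are simple. So for small $\delta$ the windows of each gene are disjoint, and $y_i$ has opposite nonzero signs at the two ends of each. Grid points with the same graph as $A$ converge to $(A,y(0))$ inside $\mathcal B(K,M)$. They eventually pass the test, so TURN-1 halts. Any candidate that it accepts has the observed signs.

Suppose that, along a sequence $\delta\to0$, there are candidates in $\mathcal B(K,M)$ with the observed signs and a wrong network. This set is compact, so a subsequence converges to a candidate $(B,z)$ in it. Each $z_i$ vanishes at the $K+1$ chosen times of $v_i$. By Theorem 1, the limit has the form (1).

Let $t$ be a chosen time of $v_i$. By the mean value theorem, the $i$th component of each approximating candidate has, somewhere in the window, a derivative with the sign of $y_i'(t)$. In the limit,

$$0\le z_i'(t)y_i'(t)=d_ie^{ct}y_i'(t)^2,$$

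so $d_i>0$. Thus $B$ has the correct network. But the qualitative network is locally constant on $\mathcal B(K,M)$, because nonzero off-diagonal entries are bounded away from zero. This is a contradiction. $\square$

## References

Akutsu,T., Miyano,S. and Kuhara,S. (2000) Inferring qualitative relations in genetic networks and metabolic pathways. *Bioinformatics*, **16**, 727–734.

Ax,J. (1971) On Schanuel's conjectures. *Ann. of Math.*, **93**, 252–268.

Bays,M., Kirby,J. and Wilkie,A.J. (2010) A Schanuel property for exponentially transcendental powers. *Bull. Lond. Math. Soc.*, **42**, 917–922.

Berry,E., Cummins,B., Nerem,R.R., Smith,L.M., Haase,S.B. and Gedeon,T. (2020) Using extremal events to characterize noisy time series. *J. Math. Biol.*, **80**, 1523–1557.

Boullé,N., Halikias,D., Otto,S.E. and Townsend,A. (2026) One-shot identification of analytic systems. arXiv:2611.30470.

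Casolo,C., Becker,S. and Kilbertus,N. (2025) Identifiability challenges in sparse linear ordinary differential equations. arXiv:2506.09816.

Cummins,B., Gedeon,T., Harker,S. and Mischaikow,K. (2018) Model rejection and parameter reduction via time series. *SIAM J. Appl. Dyn. Syst.*, **17**, 1589–1616.

D'Aquino,P., Macintyre,A. and Terzo,G. (2014) From Schanuel's conjecture to Shapiro's conjecture. *Comment. Math. Helv.*, **89**, 597–616.

Griffiths,P.A. (1976) Variations on a theorem of Abel. *Invent. Math.*, **35**, 321–390.

Kirby,J. (2010) Exponential algebraicity in exponential fields. *Bull. Lond. Math. Soc.*, **42**, 879–890.

Logan,B.F. (1977) Information in the zero crossings of bandpass signals. *Bell Syst. Tech. J.*, **56**, 487–510.

Pigolotti,S., Krishna,S. and Jensen,M.H. (2007) Oscillation patterns in negative feedback loops. *Proc. Natl Acad. Sci. USA*, **104**, 6533–6537.

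Qiu,X., Xu,T., Soltanalizadeh,B. and Wu,H. (2021) Identifiability analysis of linear ordinary differential equation systems with a single trajectory. arXiv:2103.05660.

Sontag,E.D. (1996) Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Adv. Comput. Math.*, **5**, 245–268.

Sontag,E.D. (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, **12**, 553–583.

Sontag,E.D. (2026) When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? arXiv:2612.47474.

Stanhope,S., Rubin,J.E. and Swigon,D. (2014) Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM J. Appl. Dyn. Syst.*, **13**, 1792–1815.

Yao,Q.-Y. (2026) Structure of common zeros of exponential polynomials. arXiv:2612.14963.
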